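# Worst-Case Step-Size Limits of Partial-Sharing Online Federated Learning: A Square-Root Law for Round-Robin Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In partial-sharing online federated learning (PSO-Fed), $C$ of $K$ clients exchange a few model entries with a server in each round. Existing analyses treat the selection matrices as independent over time, although the algorithm generates them by a fixed circular shift. The original mean-square theorem also discards second-order terms in the step size $\mu$. This paper removes both simplifications. Let $\Lambda$ bound the regressor power, and let $\kappa$ be the ratio of $\Lambda$ to the smallest eigenvalue of the client-averaged correlation matrix. For temporally i.i.d. regressors, we prove exponential mean-square stability when $\mu\Lambda\le c_0\kappa^{-1/2}$, where $c_0$ depends only on the protocol. This holds for every coordinated shift that covers all entries and every uncoordinated shift coprime to the model size. The exponent is optimal: for coordinated round-robin sharing with $2\le C<K$ and large $\kappa$, the worst-case stability limit of $(1-C/K)\sqrt\kappa\,\mu\Lambda$ lies between $1/31$ and $64$. If the shift is instead redrawn uniformly in each round, every $\mu<2/\Lambda$ is stable, even for dependent regressors under a joint excitation condition. This last limit is exact in the worst case for coordinated sharing.**

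***Index Terms*—Online federated learning, partial sharing, kernel least mean squares, mean-square stability, condition number.**

## I. Introduction

Federated learning trains a common model on data that stay with the clients [2]. When small devices learn from data streams, exchanging the model in every round is expensive. Partial sharing, which originated in diffusion adaptation [3], lowers this cost by sending only $M$ of the $D$ model entries at a time. Gogineni, Werner, Huang and Kuh [1] combined it with random client selection and random Fourier features (RFF) [4] to obtain PSO-Fed. This paper asks how large its step size may be.

The main theorem of [1] asserts mean-square stability for $\mu<1/\max_k\lambda_{\max}(R_k)$, where $R_k$ is the correlation matrix of client $k$. It neglects terms of order $\mu^2$. It also assumes temporally independent selection matrices, whereas those of the algorithm are deterministic shifts of one another. The asynchronous extension [5] keeps both assumptions. Lari et al. [6] retain the $\mu^2$ terms and state a fourth-moment condition, still for independent selection, and [7] builds on their analysis. The proofs in [1] and [6] bound the recursion by the norm of its adaptation step. That norm is at least one, because the server does not adapt, so a different argument is needed even for independent selection.

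Cyclic schedules have been studied elsewhere. Lee et al. [8] analyze cyclic partial averaging over all clients, where the mixing is doubly stochastic. The mixing in PSO-Fed is not doubly stochastic when $C<K$. Godavarti and Hero [9] showed that sequential partial *updating* of a single least mean squares (LMS) filter can fail for nonstationary inputs, and proposed randomization as a remedy. The instability found here occurs with stationary inputs and full local updates.

We show that the step-size limit depends sharply on the schedule. With $p=C/K$, the results are as follows.

- **Fixed circular shifts.** For temporally i.i.d. regressors and the coordinated and uncoordinated schedules in S2 below, PSO-Fed is stable when $\mu\Lambda\le c_0\kappa^{-1/2}$ (Theorem 2).
- **Matching bounds.** For coordinated round-robin sharing with $2\le C<K$ and large $\kappa$, the worst-case limit of $\mu\Lambda$ is $1/((1-p)\sqrt\kappa)$ up to absolute constants (Theorems 1 and 3). In particular, the ranges stated in [1] do not extend to this schedule.
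- **Independent selection.** Every $\mu<2/\Lambda$ is stable under a conditional excitation condition that requires neither independence nor stationarity of the data (Theorem 4).

No term in $\mu$ is neglected, and no individual $R_k$ has to be nonsingular. We borrow several tools. Our weighted averages and energies are instances of the absolute probability method of Touri and Nedić [10]. The excitation condition is of the type used by Xie and Guo [11], the moment condition is that of Bach and Moulines [12], and the passage from summability to exponential decay goes back to Datko [13].

Section II recalls the model, and Section III defines the schedules. Section IV contains the analysis, Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Kernel Regression

In round $n$, client $k\in\{1,\dots,K\}$ observes a regressor $z_{k,n}\in\mathbb R^D$ and an output

$$y_{k,n}=z_{k,n}^{\mathrm T}w^\star+\nu_{k,n}.\tag{1}$$

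In kernel regression, the regressor is the RFF image of an input $x\in\mathbb R^L$,

$$z=\sqrt{2/D}\,\big[\cos(\mathbf v_1^{\mathrm T}x+\varphi_1),\dots,\cos(\mathbf v_D^{\mathrm T}x+\varphi_D)\big]^{\mathrm T},\tag{2}$$

with Gaussian frequencies $\mathbf v_i$. The analysis applies to general regressors.

### B. PSO-Fed

The server selects a set $\mathcal S_n$ of $C$ clients. Let $a_{k,n}$ be the indicator of $k\in\mathcal S_n$. The selection matrix $S_{k,n}$ is diagonal, with entries $s_{k,n,j}\in\{0,1\}$ of which $M$ equal one. A round consists of a download, a local step and an upload [1]:

$$\begin{aligned}
w'_{k,n}&=w_{k,n}+a_{k,n}S_{k,n}(w_n-w_{k,n}),\\
w_{k,n+1}&=w'_{k,n}+\mu z_{k,n}(y_{k,n}-z_{k,n}^{\mathrm T}w'_{k,n}),\\
w_{n+1}&=w_n+\frac1C\sum_{k}a_{k,n}S_{k,n+1}(w_{k,n+1}-w_n).
\end{aligned}\tag{3}$$

Throughout, $K\ge2$, $p=C/K$ and $q=M/D<1$.

## III. Partial-Sharing Schedules

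In [1], the diagonal of $S_{k,n+1}$ is that of $S_{k,n}$ shifted circularly by $\tau$ positions. Sharing is *coordinated* if all clients use the same matrix, which we then write as $S_n$. We consider three classes of schedules.

**S1 (independent selection):** The tuples $(S_{1,n},\dots,S_{K,n})$, $n\ge1$, are i.i.d. For some $r\in[0,1]$, all $j$ and all $k\ne l$, we have $\mathbb E[s_{k,n,j}]=q$ and $\mathbb E[s_{k,n,j}s_{l,n,j}]=qr$.

Drawing $\tau$ uniformly from $\{0,\dots,D-1\}$ in each round realizes S1. Coordinated sharing gives $r=1$, and independent shifts at the clients give $r=q$. With shared seeds, this requires no additional communication.

**S2 (fixed shift):** The schedule is deterministic with period $P$, and every client selects every entry at least once per period. In addition, either sharing is coordinated, or for any entries $i,j$ there is a $t$ with $s_{k,n,i}=s_{k,n+t,j}$ for all $k,n$.

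S2 includes every coordinated circular shift that leaves no entry unshared. It also includes every uncoordinated shift with $\gcd(\tau,D)=1$, for arbitrary initial matrices.

**S3 (round robin):** Sharing is coordinated, the entries are split into $T=D/M\ge2$ blocks, and $S_n$ selects block $n\bmod T$.

S3 is the special case of S2 with a contiguous window and $\tau=M$.

## IV. Performance Analysis

Let $e_{0,n}=w^\star-w_n$, $e_{k,n}=w^\star-w_{k,n}$ and $e'_{k,n}=w^\star-w'_{k,n}$. Put $X_n=\operatorname{col}\{e_{0,n},\dots,e_{K,n}\}$ and $Z_{k,n}=z_{k,n}z_{k,n}^{\mathrm T}$. Without noise, the local step adds $h_{k,n}=-\mu Z_{k,n}e'_{k,n}$ to the error. Collecting the $j$th entries of all $K+1$ nodes gives

$$X^j_{n+1}=B^j_n\big(A^j_nX^j_n+h^j_n\big),\tag{4}$$

where $h_{0,n}=0$. The row-stochastic matrices $A^j_n$ and $B^j_n$ describe the download and the upload in (3).

Let $\mathcal F_n$ be generated by all data before round $n$, and let $R_{k,n}=\mathbb E[Z_{k,n}\mid\mathcal F_n]$. We use the following assumptions.

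**A1:** The regressors are square integrable, and there are $\Lambda,\lambda>0$ and an integer $\ell\ge1$ such that, for all $k,n$,

$$\mathbb E[Z_{k,n}^2\mid\mathcal F_n]\preceq\Lambda R_{k,n},\qquad
\mathbb E\Big[\frac1{\ell K}\sum_{t=n}^{n+\ell-1}\sum_kZ_{k,t}\,\Big|\,\mathcal F_n\Big]\succeq\lambda I.\tag{5}$$

**A1′:** A1 holds with $\ell=1$, and $(z_{1,n},\dots,z_{K,n})$ is independent of $\mathcal F_n$, with a law that does not depend on $n$. We then write $R_k$ for $R_{k,n}$.

**A2:** The sets $\mathcal S_n$ are i.i.d. and uniform. The client sets, the selection matrices and the data are mutually independent.

**A3:** The noise samples have zero mean and variance at most $\sigma^2$. They are mutually uncorrelated and independent of the regressors.

The first inequality in (5) holds whenever $\|z_{k,n}\|^2\le\Lambda$. Taking traces and applying Jensen's inequality shows that it implies $\operatorname{tr}R_{k,n}\le\Lambda$. Hence $R_{k,n}\preceq\Lambda I$ and $\kappa:=\Lambda/\lambda\ge D$.

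For a random vector, put $|\xi|^2=\mathbb E\|\xi\|^2$. For a family indexed by the clients, put $|\xi|^2=K^{-1}\sum_k\mathbb E\|\xi_k\|^2$, and let $\bar\xi$ be its average over $k$. For a sequence, put $[\![\xi]\!]_N^2=\sum_{n<N}|\xi_n|^2$, omitting $N$ when it is infinite. The letter $c$ denotes positive constants that may change from line to line. They depend only on $\ell$ and on the *protocol*, meaning $K,C,M,D$ and the schedule.

We call PSO-Fed *stable with gain $G$* if (4) satisfies

$$\sum_{n\ge m}|X_n|^2\le G|X_m|^2\tag{6}$$

for every round $m$ and every square-integrable $X_m$ determined by the past. The past consists of $\mathcal F_m$, the client sets before round $m$, and the selection matrices up to round $m$. Our estimates do not depend on $m$, so we take $m=0$. Theorem 5 shows that (6) implies exponential convergence and a bounded mean square deviation (MSD).

### A. Mean Convergence Analysis

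Assume A1′, A2, A3 and S3. In round $n$, write $m_k=\mathbb E[e_{k,n}]$ for $0\le k\le K$. For the clients, put $\delta_k=S_n(m_0-m_k)$ and $\tilde m_k=m_k+p\delta_k$. A superscript $+$ denotes the next round. A client that uploads has also just downloaded, so

$$m_k^+=(I-\mu R_k)\tilde m_k,\qquad
S_{n+1}m_0^+=\frac1K\sum_kS_{n+1}(I-\mu R_k)(m_k+\delta_k).\tag{7}$$

Let $\bar m$ be the average over the clients, and introduce

$$f=S_n(m_0-\bar m),\qquad d_k=m_k-\bar m,\qquad \chi=\bar m+pf.$$

Then $\delta_k=f-S_nd_k$ and $\tilde m_k=\chi+(I-pS_n)d_k$. Since $S_{n+1}S_n=0$, (7) becomes

$$\begin{aligned}
\chi^+&=\chi-\mu\overline{R\tilde m}-p(1-p)\mu S_{n+1}\overline{R\delta},\\
d_k^+&=(I-pS_n)d_k-\mu\big(R_k\tilde m_k-\overline{R\tilde m}\big),\\
f^+&=-(1-p)\mu S_{n+1}\overline{R\delta}.
\end{aligned}\tag{8}$$

The last term in the first line moves part of each downloaded correction into the block that is uploaded next. It is not a descent term, and it causes the following instability.

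***Theorem 1:*** Let A2, A3 and S3 hold, with $C<K$. There is a $\kappa_0$, depending only on the protocol, with the following property. For every $\Lambda>0$ and $\kappa\ge\kappa_0$, there are regressors satisfying A1′, with $\|z_{k,n}\|^2\le\Lambda$ and all $R_k\succ0$, such that the step size given by

$$\mu\Lambda=\frac{64}{(1-p)\sqrt\kappa}\tag{9}$$

yields $\limsup_n\|\mathbb E[e_{0,n}]\|^{1/n}>1$. This holds whenever all nodes start from the same error, chosen outside a fixed hyperplane.

*Proof:* Rescale so that $\Lambda=1$, and put $\varepsilon=\kappa^{-1/2}$. Then $\mu$ is a fixed multiple of $\varepsilon$. All $O(\cdot)$ terms refer to $\varepsilon\to0$ with the protocol fixed.

*Construction.* Take one entry from block $0$ and one from block $1$. In the plane they span, let $u=(1,2)^{\mathrm T}/\sqrt5$ and $v=(-2,1)^{\mathrm T}/\sqrt5$, and set

$$R_k=\bar R+\theta_k\Delta,\qquad
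\bar R=\varepsilon^2uu^{\mathrm T}+\tfrac12vv^{\mathrm T},\qquad
\Delta=\tfrac14vv^{\mathrm T}-\tfrac25\varepsilon(uv^{\mathrm T}+vu^{\mathrm T}).$$

Choose $\theta_k\in\{0,\pm1\}$ with zero sum and at most one zero, so that $\vartheta:=\overline{\theta^2}\ge2/3$. On the other entries let $R_k=\varepsilon^2I$. These entries decouple in (7).

Each $R_k$ is positive definite because $1/4>4/25$. For small $\varepsilon$, we have $\operatorname{tr}R_k\le1$, and the averaged matrix has smallest eigenvalue $\varepsilon^2$. To realize $R_k$, draw its eigenvectors with probabilities proportional to the eigenvalues and scale them to squared length $\operatorname{tr}R_k$.

*Reduction to a $2\times2$ matrix.* Let $\Phi$ be the map of (8) over rounds $0,\dots,T-1$ in this plane, partitioned according to $\chi$ and $(d,f)$. At $\mu=0$, the block $\Phi_{22}$ maps $(d,f)$ to $((1-p)d,0)$. For small $\varepsilon$, its spectral radius is therefore below one, $\det(I-\Phi_{22})>0$, and $(I-\Phi_{22})^{-1}=O(1)$.

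Let $Q$ be the Schur complement of $I-\Phi_{22}$ in $I-\Phi$. Then $Q\chi_0=\chi_0-\chi_T$ along the trajectory whose component $(d,f)$ returns to its initial value after $T$ rounds.

For $\chi_0=v$, the quantities $\chi-v$, $d$ and $f$ are $O(\varepsilon)$. Hence

$$Qv=\tfrac12T\mu v+O(\varepsilon^2).$$

For $\chi_0=u$, we have $R_ku=O(\varepsilon)$, so $\chi-u$, $d$ and $f$ are $O(\varepsilon^2)$. Substituting into (8) gives $f=O(\varepsilon^3)$ and

$$d_k^+=(I-pS_n)d_k-\mu\theta_k\Delta u+O(\varepsilon^3).$$

Each block is multiplied by $1-p$ once per cycle. The periodic solution therefore satisfies

$$\delta_k=\frac{T\mu}{p}\,\theta_kS_n\Delta u+O(\varepsilon^3).$$

The first line of (8) now gives $Qu=O(\varepsilon^3)$. Since $u^{\mathrm T}R_k(\tilde m_k-u)=O(\varepsilon^3)$ and $\overline{\theta R}=\vartheta\Delta$, it also gives

$$u^{\mathrm T}Qu=T\mu\Big[\varepsilon^2+(1-p)\mu\vartheta\sum_{n=0}^{T-1}u^{\mathrm T}S_{n+1}\Delta S_n\Delta u\Big]+O(\varepsilon^4).\tag{10}$$

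Here $\Delta u=-\frac25\varepsilon v$. The sum $\sum_n(u^{\mathrm T}S_{n+1}v)(v^{\mathrm T}S_nv)$ equals $6/25$ for $T=2$ and $8/25$ for $T\ge3$. The sum in (10) is thus at most $-\frac3{125}\varepsilon+O(\varepsilon^2)$. By (9),

$$u^{\mathrm T}Qu\le T\mu\varepsilon^2\big(1-\tfrac{128}{125}\big)+O(\varepsilon^4).$$

*Divergence.* In the basis $(u,v)$, the product of the diagonal entries of $Q$ is negative and of order $\varepsilon^4$. The product of the off-diagonal entries is $O(\varepsilon^5)$. Hence $\det(I-\Phi)<0$, and $\Phi$ has a real eigenvalue greater than one.

The $\chi$-component of a corresponding left eigenvector is nonzero, since $\Phi_{22}$ has spectral radius below one. A common initial error $e$ corresponds to $(\chi,d,f)=(e,0,0)$, so the state grows exponentially for $e$ outside a hyperplane. Finally, $\|I-\mu R_k\|<1$, and (7) shows that the client means cannot grow exponentially unless $m_0$ does. □

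For large $\kappa$, the step size (9) is far below $1/\max_k\lambda_{\max}(R_k)$. Every client in this example would converge in mean square if it stopped communicating.

### B. Mean-Square Convergence Analysis

Define the prediction error energy and the disagreement by

$$g_n^2=\frac1K\sum_k\mathbb E\big[e_{k,n}'^{\mathrm T}Z_{k,n}e'_{k,n}\big],\qquad
o_n=\max_{0\le k,l\le K}\|e_{k,n}-e_{l,n}\|.$$

By (5),

$$|h_n|\le\mu\sqrt\Lambda\,g_n.\tag{11}$$

The following lemma, proved in Appendix A, reduces stability to a bound on $[\![g]\!]$.

***Lemma 1:*** Let A1, A2 and either S1 or S2 hold, and let $\mu\Lambda\le2$. For some $\rho\in(0,1)$ depending only on the protocol,

$$|o_n|\le c\rho^n|X_0|+c\sum_{t<n}\rho^{n-t}|h_t|,\tag{12}$$

$$\lambda[\![X]\!]_N^2\le c\big(\Lambda|X_0|^2+[\![g]\!]_{N+\ell-1}^2\big).\tag{13}$$

For fixed shifts, we track a weighted average of the nodes. Appendix B constructs periodic probability row vectors with $\pi_n^j=\pi_{n+1}^j\mathbb E[B_n^jA_n^j]$. Let $\Gamma_{k,n}$ be the diagonal matrix whose $j$th entry is $(\pi_{n+1}^jB_n^j)_k$. Under S2, Appendix B also shows that

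$$\sum_{t=n}^{n+P-1}\mathbb E[\Gamma_{k,t}]=\omega_kI,\qquad\omega_k>0,\quad1\le k\le K.\tag{14}$$

***Theorem 2:*** Let A1′, A2 and S2 hold. There is a $c_0>0$, depending only on the protocol, such that PSO-Fed is stable with gain $c/(\mu\lambda)$ whenever

$$0<\mu\Lambda\le c_0\kappa^{-1/2}.$$

*Proof:* Put $\gamma=\mu\Lambda\sqrt\kappa$ and assume $\gamma\le1$. Let $\chi_n$ have entries $\chi_{n,j}=\pi_n^jX_n^j$. By (4),

$$\chi_{t+1,j}-\chi_{t,j}=\pi_{t+1}^j\big(B_t^jA_t^j-\mathbb E[B_t^jA_t^j]\big)X_t^j+\pi_{t+1}^jB_t^jh_t^j.$$

The first term has zero mean given the past. It is bounded by $c\,o_t$, because the matrix in parentheses annihilates constant vectors. Put $\beta_n=\sum_{t=n}^{n+P-1}(|o_t|+|h_t|)$. For $n\le t<n+P$, it follows that

$$|\chi_{t+1}-\chi_n|+|e'_t-\chi_n|\le c\beta_n.$$

The matrix $Z_{k,t}$ is independent of $(\chi_n,\Gamma_{k,t},e'_{k,t})$, and $\Gamma_{k,t}$ is independent of $\chi_n$. Using (14), we obtain

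$$\begin{aligned}
\mathbb E[\chi_n^{\mathrm T}(\chi_{n+P}-\chi_n)]
&=-\mu\sum_{t=n}^{n+P-1}\sum_k\mathbb E[\chi_n^{\mathrm T}\Gamma_{k,t}R_ke'_{k,t}]\\
&\le-\mu\sum_k\omega_k\mathbb E[\chi_n^{\mathrm T}R_k\chi_n]+c\mu\Lambda|\chi_n|\beta_n.
\end{aligned}$$

We also have $\sum_{t=n}^{n+P-1}g_t^2\le c\sum_k\omega_k\mathbb E[\chi_n^{\mathrm T}R_k\chi_n]+c\Lambda\beta_n^2$. Expanding $|\chi_{n+P}|^2$ therefore yields

$$\frac\mu c\sum_{t=n}^{n+P-1}g_t^2\le|\chi_n|^2-|\chi_{n+P}|^2+c\beta_n^2+c\mu\Lambda|X_n|\beta_n.\tag{15}$$

We sum (15) over $n=0,P,\dots,N-P$. By (12) and Young's convolution inequality, $\beta_n\le c\rho^n|X_0|+\beta'_n$ with $\sum_n\beta_n'^2\le c[\![h]\!]_N^2$. Row-stochasticity gives $|X_n|\le c(|X_0|+\sum_{t<n}|h_t|)$, and hence $\sum_{n<N}\rho^n|X_n|\le c(|X_0|+[\![h]\!]_N)$. Consequently,

$$\mu[\![g]\!]_N^2\le c\big(|X_0|^2+[\![h]\!]_N^2+\mu\Lambda[\![X]\!]_N[\![h]\!]_N\big).$$

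By (11), $[\![h]\!]_N^2\le\gamma\mu[\![g]\!]_N^2$. By (11) and (13),

$$\mu\Lambda[\![X]\!]_N[\![h]\!]_N\le c\gamma|X_0|[\![h]\!]_N+c\gamma\mu[\![g]\!]_N^2.$$

Thus $\mu[\![g]\!]_N^2\le c|X_0|^2+c\gamma\mu[\![g]\!]_N^2$. For $\gamma\le c_0$ with $c_0$ small, the last term can be absorbed. Letting $N\to\infty$ and applying (13) completes the proof. □

For the round-robin schedule, the constant can be made absolute.

***Theorem 3:*** Let A1′, A2 and S3 hold, with $C\ge2$. PSO-Fed is stable whenever

$$0<\mu\Lambda\le1\quad\text{and}\quad(1-p)\,\mu\Lambda\sqrt{\kappa(1+pT\mu\Lambda)}\le\frac1{30}.\tag{16}$$

*Proof:* Rescale so that $\Lambda=1$. Define

$$\delta_{k,n}=S_n(e_{0,n}-e_{k,n}),\qquad
\zeta_{k,n}=S_{n+1}(I-\mu Z_{k,n})(e_{k,n}+\delta_{k,n}),\qquad
v_n=|\zeta_n-\bar\zeta_n|.$$

Thus $\zeta_{k,n}$ is the error in the block that client $k$ would upload if selected. Let $b$ denote $|X_0|$ times a constant that depends only on the protocol and $\kappa$ and may change from line to line.

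Suppose first that $\mu$ satisfies (16) and is stable, so that all the sums below are finite. Appendix C proves

$$\mu[\![g]\!]^2+\tfrac p2[\![v]\!]^2\le b^2+2p(1-p)\mu[\![\zeta]\!][\![\delta]\!],\tag{17}$$

$$\big(1-\mu\sqrt{1-p}\big)[\![\delta]\!]\le b+\sqrt{3/2}\,[\![v]\!],\tag{18}$$

$$p[\![\delta]\!]\le b+9\mu\sqrt T[\![g]\!],\tag{19}$$

$$[\![\zeta]\!]\le b+[\![v]\!]+\sqrt\kappa\big(T^{-1/2}[\![g]\!]+[\![\delta]\!]+\mu\sqrt T[\![g]\!]\big).\tag{20}$$

Put $\mathsf g=\sqrt\mu[\![g]\!]$, $\mathsf d=\sqrt p[\![\delta]\!]$, $\mathsf v=\sqrt p[\![v]\!]$ and $\gamma=(1-p)\mu\sqrt\kappa$. By (16), both $\gamma$ and $\gamma\sqrt{pT\mu}$ are at most $1/30$. Since $\mu\sqrt{1-p}\le\sqrt\gamma$, (18) gives $\mathsf d\le\frac32\mathsf v+b$.

Insert (20) into (17), and use (19) on the term that contains $T^{-1/2}$. This gives

$$\begin{aligned}
\mathsf g^2+\tfrac12\mathsf v^2
&\le2\gamma\big(9\mathsf g^2+\mathsf d^2+\mathsf d\mathsf v+\sqrt{pT\mu}\,\mathsf d\mathsf g\big)+b(b+\mathsf g+\mathsf d)\\
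&\le0.65\,\mathsf g^2+0.3\,\mathsf v^2+b(b+\mathsf g+\mathsf v).
\end{aligned}$$

Hence $\mathsf g\le b$, and (13) gives $[\![X]\!]^2\le b^2/\mu$.

It remains to remove the supposition of stability. The second moments of (4) evolve over one cycle by a linear map that is polynomial in $\mu$. Stability is equivalent to this map having spectral radius below one, so the stable step sizes form an open set. By Theorem 2, this set contains all small $\mu>0$.

The step sizes satisfying (16) form an interval. If it contained a smallest unstable value $\mu_1$, we could let $\mu\uparrow\mu_1$ in $[\![X]\!]^2\le b^2/\mu$. Fatou's lemma would give $[\![X]\!]<\infty$ at $\mu_1$ for every deterministic $X_0$. The spectral radius at $\mu_1$ would then be below one, a contradiction. □

For a given protocol and given $\Lambda,\lambda$, let $\mu^\star$ be the supremum of those $\bar\mu$ for which every $\mu\in(0,\bar\mu)$ is stable for all data satisfying A1′. Theorems 1 and 3 give the square-root law.

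***Corollary 1:*** Let A2 and S3 hold, with $2\le C<K$. For all $\kappa$ above a threshold that depends only on the protocol,

$$\boxed{\;\frac1{31\,(1-C/K)\sqrt\kappa}\le\mu^\star\Lambda\le\frac{64}{(1-C/K)\sqrt\kappa}\;}$$

For $C=1$, Theorems 1 and 2 give the same order in $\kappa$, with a protocol-dependent lower constant.

We now turn to independent selection, which is the setting analyzed in [1]. Here the dependence on $\kappa$ disappears.

***Theorem 4:*** Let A1, A2 and S1 hold. For every $0<\mu<2/\Lambda$, PSO-Fed is stable with gain

$$G=\frac{c}{\mu\lambda(2-\mu\Lambda)}.$$

For coordinated sharing, $\mu^\star=2/\Lambda$ for every $\kappa\ge D$.

*Proof:* Put $\alpha=p(K-1)(1-r)$ and

$$V_n=\mathbb E\Big[\alpha\|e_{0,n}\|^2+\sum_k(1-q+qa_{k,n})\|e'_{k,n}\|^2\Big].$$

We first show that the upload in round $n$, followed by the download in round $n+1$, does not increase this weighted energy. Fix an entry $j$. Condition on $\mathcal S_n$ and on the $j$th entries $\xi_0$ of $e_{0,n}$ and $\xi_k$ of $e_{k,n+1}$. Write $s_k=s_{k,n+1,j}$. The new server entry is

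$$\xi_0^+=\frac1C\sum_{l\in\mathcal S_n}\big(s_l\xi_l+(1-s_l)\xi_0\big).$$

After averaging over $\mathcal S_{n+1}$, entry $j$ contributes to $V_{n+1}$ the expectation of

$$\psi\,(\xi_0^+)^2+\sum_k\big(p(1-s_k)+(1-p)(1-q)\big)\xi_k^2,\qquad\psi=\alpha+p\sum_ks_k.$$

The choice of $\alpha$ gives $\mathbb E[\psi s_l]=qC$ and $\mathbb E[\psi(1-s_l)]=\alpha$. By convexity of the square, the contribution is at most $\alpha\xi_0^2+\sum_k(1-q+qa_{k,n})\xi_k^2$, as claimed.

For the local step, (5) gives

$$\mathbb E\big[(I-\mu Z_{k,n})^2\mid\mathcal F_n\big]\preceq I-\mu(2-\mu\Lambda)R_{k,n}.$$

The weights are independent of the data, so

$$V_{n+1}\le V_n-\mu(2-\mu\Lambda)(1-q)Kg_n^2.$$

Summing over $n$ and applying (13) gives the stated gain.

For sharpness, let all clients observe the same regressor, equal to $\sqrt\Lambda$ times a uniformly drawn coordinate vector. Then A1′ holds for every $\lambda\le\Lambda/D$. Start all nodes from the same error. Under coordinated sharing the clients remain equal, and downloads change nothing. Their mean-square error is multiplied in each round by $1+\mu\Lambda(\mu\Lambda-2)/D$, which is at least one for $\mu\Lambda\ge2$. □

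In the last example, $1/\lambda_{\max}(R_k)=D/\Lambda$. For $D\ge3$, the range in Theorem 2 of [1] therefore contains unstable step sizes once the $\mu^2$ terms are restored.

### C. Transient and Steady-State Mean Square Deviation

***Theorem 5:*** Let A1–A3 hold, and let PSO-Fed be stable with gain $G$. For deterministic $X_0$, the noisy algorithm (3) satisfies

$$\mathbb E\|X_n\|^2\le G(1-1/G)^n\|X_0\|^2+2KG^2\mu^2\sigma^2\Lambda,$$

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\|X_n\|^2\le2KG\mu^2\sigma^2\Lambda.$$

If A3 is replaced by $\sup_{k,n}\mathbb E\|z_{k,n}\nu_{k,n}\|^2<\infty$, the MSD remains bounded.

*Proof:* For the noise-free recursion, put $U_n=\sum_{t\ge n}|X_t|^2$. By (6), $U_{n+1}=U_n-|X_n|^2\le(1-1/G)U_n$. Hence $|X_n|^2\le G(1-1/G)^n|X_0|^2$, and the same bound holds from any starting round.

The noisy error is the sum of the response to $X_0$ and the responses to the samples $\nu_{k,t}$. The response to $\nu_{k,t}$ starts in round $t+1$ from a state of squared norm at most $2\mu^2\|z_{k,t}\nu_{k,t}\|^2$. Under A3, this has expectation at most $2\mu^2\sigma^2\Lambda$, and all the responses are orthogonal. Summing the exponential bounds gives the first inequality, and summing (6) gives the second. Without A3, apply Minkowski's inequality to the same decomposition. □

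Under Theorem 2, the transient thus decays at a rate of at least $\mu\lambda/c$, and the time-averaged MSD is at most $c\mu\sigma^2\kappa$.

## V. Examples

*A divergent instance that can be checked by hand.* Take $K=D=2$, $C=M=1$ and $\mu=1$ under S3. Use the constant regressors $z_1=(-2,1)^{\mathrm T}/\sqrt5$ and $z_2=(-0.45,0.25)^{\mathrm T}$. Write the client means as $a\,(1,2)^{\mathrm T}$ and $(b_1,b_2)^{\mathrm T}$, and let $s$ be the scheduled entry of the server mean. With $F=I-z_2z_2^{\mathrm T}$, two rounds of (7) read

$$\begin{aligned}
a'&=0.9a+0.1s,&b'&=F\big(\tfrac{b_1+s}2,\,b_2\big)^{\mathrm T},&s'&=0.8a+0.46875b_2+0.25625s,\\
a''&=0.6a'+0.2s',&b''&=F\big(b_1',\,\tfrac{b_2'+s'}2\big)^{\mathrm T},&s''&=0.1a'+0.39875b_1'+0.25625s'.
\end{aligned}$$

This map has nonnegative coefficients. To five decimals, it sends

$$(a,b_1,b_2,s)=(1,\ 1.068,\ 1.976,\ 1.033)\quad\text{to}\quad(1.00017,\ 1.06825,\ 1.97628,\ 1.03322).$$

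Every component grows by a factor above $1.0001$, so the mean error diverges. With random shifts, Theorem 4 shows that the same data are stable for every $\mu<2$.

*Kernel regression with round-robin sharing.* Fix any $\mu>0$, and let S3 hold with $C<K$. Apply Theorem 1 with $\Lambda\le2/D$ so small that (9) corresponds to some $\kappa\ge\kappa_0$. The resulting regressors take finitely many values in the cube $[-\sqrt{2/D},\sqrt{2/D}]^D$.

The first components of the frequencies in (2) are almost surely rationally independent. By Kronecker's theorem, the feature map then has dense range in this cube. The spectral radius of the mean recursion is continuous in the $R_k$. Hence, for almost every RFF map, some i.i.d. input vectors make the mean recursion exponentially unstable at the chosen $\mu$.

*Kernel regression with random shifts.* The experiments in [1] feed Gaussian first-order autoregressive signals through a delay line of length $L$. Since $\|z\|^2\le2$, we may take $\Lambda=2$. Given $\mathcal F_n$, the input vector in round $n+L-1$ is Gaussian with a fixed nonsingular covariance. Its conditional mean only changes the phases in (2).

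Almost surely, the frequencies are nonzero and distinct up to sign, so the $D$ features are linearly independent for every choice of phases. Compactness of the set of phases then gives A1 with $\ell=L$ and some $\lambda>0$. With random shifts, Theorems 4 and 5 therefore guarantee a bounded MSD for every $\mu<1$, including the value $0.75$ used in [1]. This remains true under model mismatch, provided the outputs have bounded second moments.

## VI. Conclusions

We analyzed PSO-Fed without a small-step approximation and for its actual circular-shift schedules. For temporally i.i.d. data, a value of $\mu\Lambda$ of order $\kappa^{-1/2}$ is sufficient under S2. For coordinated round-robin sharing with partial participation, this order is also necessary in the worst case. Redrawing the shift in each round restores the range $\mu<2/\Lambda$ of a single LMS filter.

We have not determined the exact constant in Corollary 1, and the divergence result is proved only for S3. Fixed shifts with temporally dependent regressors, and uncoordinated shifts outside S2, remain open.

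## Appendix A: Proof of Lemma 1

Fix an entry $j$ and drop it from the notation. Put $W_n=B_nA_n$ and $\operatorname{osc}(\xi)=\max_k\xi_k-\min_k\xi_k$. A row-stochastic matrix does not increase the oscillation. If all entries of one of its columns are at least $\epsilon$, it multiplies the oscillation by at most $1-\epsilon$.

Consider a window of $J$ rounds, with $J$ large enough in terms of the protocol. We seek rounds $n_1<\dots<n_K$ in the window, after its first round, such that

$$s_{k,n_k,j}=1\quad\text{and}\quad k\in\mathcal S_n\ \text{ for }n_k\le n<n_{k+1},$$

where $n_{K+1}=n_K+1$. Under S2, the first requirement can always be met. Under S1, it holds for prescribed consecutive rounds with probability $q^K$. The whole event thus has probability at least $1/c$. It is independent of the past and of the corresponding events in disjoint windows.

On this event, call a node *marked* if its value gives positive weight to the server's value in round $n_1$. While the server is marked, a download cannot unmark a client, and client $k$ becomes marked in round $n_k$. For $n_k\le n<n_{k+1}$, the upload gives weight at least $1/C$ either to client $k$ or to the server's previous value. The server therefore stays marked.

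It follows that $W_{n_K}\cdots W_{n_1}$ has a positive server column, with entries at least $C^{-J}$. Hence, for every $\xi$ determined by the past at round $t$,

$$|\operatorname{osc}(W_{n-1}\cdots W_t\xi)|\le c\rho^{n-t}|\operatorname{osc}(\xi)|.$$

Unrolling (4) and applying Minkowski's inequality proves (12).

For (13), apply the excitation condition to $e_{0,n}$, which is determined by the past. Using $R_{k,t}\preceq\Lambda I$, we obtain

$$\ell\lambda|e_{0,n}|^2\le2\sum_{t=n}^{n+\ell-1}\big(g_t^2+\Lambda|e'_t-e_{0,n}|^2\big).$$

Row-stochasticity gives $|e'_t-e_{0,n}|\le c(|o_n|+\sum_{i=n}^{t-1}|h_i|)$. Also, $|X_n|\le c(|e_{0,n}|+|o_n|)$. Sum over $n<N$, and use (12), $\lambda\le\Lambda$ and $\Lambda|h_n|^2\le4g_n^2$. This proves (13). □

## Appendix B: Evaluation of the Periodic Weights

Fix an entry $j$. Under S2, the matrices $W_n$ are independent. By Appendix A, some power of the one-period product of the $\mathbb E[W_n]$ has a positive column. This product therefore has a unique invariant probability vector. Consequently, there is a unique periodic sequence of probability vectors with $\pi_n=\pi_{n+1}\mathbb E[W_n]$.

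Put $\omega_{k,n}=(\pi_{n+1}\mathbb E[B_n])_k$ for $0\le k\le K$. These numbers sum to one.

If $s_{k,n,j}=1$, the construction in Appendix A can be started with client $k$ in round $n$. The server entry $\pi_{n,0}$ is then positive, and $\omega_{k,n-1}\ge\pi_{n,0}/K>0$. Every client therefore has positive total weight over a period.

If the schedules of any two entries are time shifts of each other, uniqueness shows that their weights are as well. The sums over a period then do not depend on $j$, which proves (14) in this case.

If sharing is coordinated, uniqueness and symmetry show that $\omega_{k,n}$ is the same for all clients. When entry $j$ is selected in round $n+1$, the upload overwrites the server's value, so $\omega_{0,n}=0$. Otherwise $A_{n+1}=I$ and $\omega_{0,n}=\pi_{n+1,0}=\omega_{0,n+1}$. Since the entry is eventually selected, $\omega_{0,n}=0$ for all $n$. Thus $\omega_{k,n}=1/K$ for every client, and (14) follows. □

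## Appendix C: Evaluation of the Round-Robin Sums

Here $\Lambda=1$ and $\mu\le1$. Since $|X_{n+1}|\le c|X_n|$, the terms from the first cycle are absorbed in $b$.

Let $\langle\xi\rangle_n$ be the average of a family $\xi$ over $\mathcal S_n$. If $\xi$ is independent of $\mathcal S_n$, sampling without replacement gives

$$|\langle\xi\rangle_n-\bar\xi|^2=\phi|\xi-\bar\xi|^2,\qquad
|\langle\xi\rangle_n-\xi|^2=(1+\phi)|\xi-\bar\xi|^2,\tag{21}$$

where $\phi=(K-C)/(C(K-1))\le1/2$. For an arbitrary family, $|\langle\xi\rangle_n|^2\le|\xi|^2/p$.

Put $\eta_{k,n}=-\mu S_{n+1}Z_{k,n}\delta_{k,n}$, so that $|\eta_n|\le\mu|\delta_n|$ by (5). Both $\zeta_n$ and $\eta_n$ are independent of $\mathcal S_n$. Because $S_{n+1}S_n=0$,

$$S_{n+1}e_{0,n+1}=\langle\zeta_n\rangle_n,\qquad
S_{n+1}e_{k,n+1}=\zeta_{k,n}-(1-a_{k,n})\eta_{k,n}.\tag{22}$$

By (21),

$$|S_{n+1}e_{0,n+1}|^2=|\zeta_n|^2-(1-\phi)v_n^2.\tag{23}$$

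*Proof of (17):* Write $e_{n+1}$ for the family of client errors. Averaging over $\mathcal S_{n+1}$ and using (22) and (23) gives

$$\begin{aligned}
|e'_{n+1}|^2&=|e_{n+1}|^2+p\big(|S_{n+1}e_{0,n+1}|^2-|S_{n+1}e_{n+1}|^2\big)\\
&=|e_{n+1}|^2-p(1-\phi)v_n^2+p(1-p)\big(|\zeta_n|^2-|\zeta_n-\eta_n|^2\big).
\end{aligned}$$

The last parenthesis is at most $2\mu|\zeta_n||\delta_n|$. By (5), $|e_{n+1}|^2\le|e'_n|^2-\mu g_n^2$. Sum over $n$ and apply the Cauchy–Schwarz inequality.

*Proof of (18):* By (22), $\delta_{k,n+1}=\langle\zeta_n\rangle_n-\zeta_{k,n}+(1-a_{k,n})\eta_{k,n}$. Hence

$$|\delta_{n+1}|\le\sqrt{3/2}\,v_n+\mu\sqrt{1-p}\,|\delta_n|.$$

Taking $\ell^2$ norms gives (18).

*Proof of (19):* Put $\xi_k=S_ne'_{k,n}$, $d_n=|\xi-\bar\xi|$ and $H_{k,n}=\sum_{t=n}^{n+T-1}S_nh_{k,t}$. This block is next downloaded in round $n+T$. Just before that download, client $k$ holds $\xi_k+H_{k,n}$ and the server holds $\langle\xi+H_n\rangle_{n+T-1}$.

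Since $T\ge2$, the family $\xi$ is independent of $\mathcal S_{n+T-1}$. Therefore (21) gives

$$|\delta_{n+T}|\le\sqrt{3/2}\,d_n+(1+p^{-1/2})|H_n|.$$

The download replaces each client's block by the server's with probability $p$. The client average minimizes the mean squared distance to the family, so

$$d_{n+T}\le|S_ne'_{n+T}-\bar\xi|\le\sqrt{1-p+p\phi}\;d_n+\sqrt{2-p}\,|H_n|\le(1-p/4)d_n+\sqrt2|H_n|.$$

Thus $[\![d]\!]\le b+4\sqrt2[\![H]\!]/p$. The blocks are orthogonal, so $[\![H]\!]^2\le T[\![h]\!]^2\le T\mu^2[\![g]\!]^2$. Now (19) follows from $4\sqrt3+2<9$.

*Proof of (20):* By (23), $|\zeta_n|\le|S_{n+1}e_{0,n+1}|+v_n$. The server keeps each uploaded block for $T$ rounds, so

$$T\sum_n|S_ne_{0,n}|^2\le\sum_n|e_{0,n}|^2.$$

By A1′, $|e_{0,n}|\le\sqrt\kappa\,(g_n+|e'_n-e_{0,n}|)$. For $n-T<t\le n$, the block last downloaded in round $t$ satisfies

$$S_t(e'_{k,n}-e_{0,n})=-(1-a_{k,t})\delta_{k,t}+\sum_{i=t}^{n-1}S_th_{k,i}.$$

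Adding the orthogonal blocks and summing over $n$ gives

$$\Big(\sum_n|e'_n-e_{0,n}|^2\Big)^{1/2}\le b+\sqrt T[\![\delta]\!]+T\mu[\![g]\!].$$

Combining these bounds proves (20). □
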